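# THE SAMPLE COMPLEXITY OF CONDITIONAL GENERATION: A PRODUCT LAW FROM DIMENSION 4q ON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conditional generator has to be learned from data in which a label may never repeat. We determine what this *Lack of Conditional Samples* costs. Let $\mathcal F$ be any class of maps from labels to $[0,1]^d$, and consider the generators $G(z,x)=b(z)+f_z(x)$ with $f_z\in\mathcal F$ and arbitrary dependence on the latent variable $z$. For $d\ge4q$ we prove a **product law**: up to logarithmic factors in the accuracy, conditional Wasserstein-$q$ error $\varepsilon$ takes $\varepsilon^{-d}V(\varepsilon)$ samples. The first factor is the unconditional sample complexity, and the second is the fat-shattering dimension of $\mathcal F$. For every $d<4q$ the law fails on a class of finite VC dimension. The upper bound comes from an oracle inequality that holds in any bounded Polish output space, allows misspecification, and depends only on the intrinsic dimension of the unknown, label-dependent supports.

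## 1 INTRODUCTION

Learning a distribution on $[0,1]^d$ to Wasserstein-$q$ accuracy $\varepsilon$ takes about $\varepsilon^{-d}$ samples when $d>2q$. For data on a low-dimensional set, $d$ can be replaced by the intrinsic dimension (Weed & Bach, 2019).

Conditional generative models such as **conditional GANs (cGANs)** (Mirza & Osindero, 2014) face a second difficulty. A continuous label is observed at most once, so information must be shared between labels. Anonymous (n.d.) calls this the *Lack of Conditional Samples*. Two lines of work address it by pooling nearby labels:

- Anonymous (n.d.), building on Ding et al. (2023), trains a cGAN on a **vicinal estimate** of the data. For label-Lipschitz laws with densities in a Barron space, the stated Wasserstein-2 rate is $N^{-1/(6+2d_x)}$, where $d_x$ is the label dimension. That paper leaves the dependence on $d_x$ unresolved. It also anticipates that guarantees for richer unconditional models will carry over to conditional ones.
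- Bénézet et al. (2024) and Park et al. (2026) treat laws that are Hölder continuous in the label, without density assumptions. For exponent $s\le1$ and $d\ge3$, the minimax Wasserstein-1 rate is $N^{-1/(d+d_x/s)}$.

Neither analysis uses how a generator depends on its label beyond continuity. In this work we fix the latent variable and regard $x\mapsto G(z,x)$ as a **trajectory** drawn from a class $\mathcal F$. Each data point reveals one value of one unidentified trajectory. We show that, for every class $\mathcal F$ enlarged by translations,

$$\text{conditional sample complexity}\ \approx\ \varepsilon^{-d}\times\text{fat-shattering dimension of }\mathcal F\text{ at scale }\varepsilon, \tag{1}$$

provided that $d\ge4q$, and that this threshold is exact. For the Wasserstein-2 distance it is $d=8$. The label dimension matters only through the second factor. The results are statistical: our estimator is adversarial, but it is not computationally efficient, and we do not analyze gradient training.

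Section 2 discusses earlier work and section 3 fixes the model. Section 4 constructs the estimator, section 5 states the bounds, and section 6 applies them. Section 7 lists open questions. The proofs are in Appendix A.

## 2 RELATED WORKS

**Conditional distribution estimation:** Besides the works above, Tang & Yang (2025) obtain minimax rates for smooth conditional densities on smoothly varying manifolds. Bilodeau et al. (2023) bound Kullback–Leibler risk through the entropy of a class of conditional densities. Chai et al. (2026) prove an oracle inequality for neural generators with scalar output, in the $L^2$ distance between distribution functions. Lim et al. (2025) study linear trajectories. To our knowledge, no earlier result determines Wasserstein rates for an arbitrary class of trajectories.

**Fat-shattering and aggregation:** The fat-shattering dimension characterizes learnability in noisy regression (Bartlett et al., 1996; Alon et al., 1997). Our Theorem 3 is the counterpart for conditional generation. Convex aggregation of $K\ge N$ regression functions has $L^2$ rate $(\log K/N)^{1/4}$ (Tsybakov, 2003), and the factor 4 in our threshold has the same origin.

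**Proof techniques:** We use Maurey's sampling argument (Pisier, 1981), minimum distance selection (Yatracos, 1985), chaining (Dudley, 1967), sample compression (Littlestone & Warmuth, 1986), the multiscale transport bound (Weed & Bach, 2019), and decoupling by mutual information (Xu & Raginsky, 2017). Lemma 1 is in the spirit of the cancellation law of Rådström (1952). The main new ingredient is the localized discriminator of Lemma 2.

## 3 PROBLEM SETUP

Labels lie in a measurable space $\mathcal X$, and outputs in a Polish space $(\mathcal Y,\rho)$ of diameter at most 1. We observe $N$ independent pairs $(X_i,Y_i)$, where $X_i\sim P$ and $Y_i\sim\mu_{X_i}$. Both $P$ and the conditional law $\mu=(\mu_x)$ are unknown.

Fix $q\in[1,\infty)$. For finite measures of equal mass, $W_q^q(\alpha,\beta)$ is the least value of $\int\rho^q$ over couplings. It is homogeneous of degree one and subadditive in $(\alpha,\beta)$. In particular it is convex, and adding a common measure to both arguments does not increase it. For conditional laws, put

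$$\mathbb W(\mu,\nu)=\Big(\int W_q^q(\mu_x,\nu_x)\,dP(x)\Big)^{1/q}.$$

The **generalization error** of an estimator $\hat\mu$ is $\mathbb E\int W_q(\hat\mu_x,\mu_x)\,dP$. It is at most $(\mathbb E\,\mathbb W(\hat\mu,\mu)^q)^{1/q}$.

Let $\mathcal F$ be a nonempty class of measurable maps $\mathcal X\to\mathcal Y$. We write $\mathcal M(\mathcal F)$ for the set of conditional laws $x\mapsto\mathrm{Law}(G(Z,x))$, where $Z$ is a latent variable, $G$ is measurable, and $G(z,\cdot)\in\mathcal F$ for all $z$. No regularity in $z$ is required.

For $A,d\ge1$, we call $\mu$ **$(A,d)$-dimensional** if, for $P$-almost every $x$ and all $r\in(0,1]$, the support of $\mu_x$ is covered by at most $Ar^{-d}$ closed balls of radius $r$. This holds, for example, when the true generator is uniformly Lipschitz in $z\in[0,1]^d$. The supports are unknown and may move with $x$. We set

$$d_*=\max\{d,4q\}.$$

Constants $c,C$ and the constants in $\lesssim$ depend only on $d$ and $q$, unless stated otherwise. We write $\langle g,\sigma\rangle=\int g\,d\sigma$, and $\mathcal P(S)$ for the probability measures on $S$. As usual, suprema of empirical processes over $\mathcal F$ are assumed measurable.

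## 4 LOCALIZED DISCRIMINATORS

Replacing $\mathcal F$ by a finite $\varepsilon$-net moves each output by up to $\varepsilon$, in a way that may depend arbitrarily on the label. To reach error $\varepsilon$ in $W_q$, however, we must locate the mass of a well separated cluster to precision $\varepsilon^q$. A displacement by $\varepsilon$ can push much more mass than that across the boundary of a fixed cell. We therefore penalize discriminators that respond to small displacements of measures near the current estimate.

Let $S$ be a finite metric space of diameter at most 1, let $\bar\gamma\in\mathcal P(S)$ be a reference measure, and let $M\ge1$ be an integer. For $g:S\to\mathbb R$ define

$$\mathrm{pen}(g)=\max_{\alpha,\alpha'\in\mathcal P(S)}\Big\{\langle g,\alpha-\alpha'\rangle-W_q^q(\alpha,\alpha')-M^{-q}\big(W_q^q(\alpha,\bar\gamma)+W_q^q(\alpha',\bar\gamma)\big)\Big\}. \tag{2}$$

This function is even, convex and continuous, and $0\le\mathrm{pen}(g)\le2\|g\|_\infty$. A finite symmetric set $\mathcal G$ of discriminators gives the discrepancies

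$$D^{(k)}(\sigma)=\max_{g\in\mathcal G}\{\langle g,\sigma\rangle-k\,\mathrm{pen}(g)\}.$$

They are even in the signed measure $\sigma$ and satisfy

$$D^{(k+k')}(\sigma+\sigma')\le D^{(k)}(\sigma)+D^{(k')}(\sigma'). \tag{3}$$

By duality, penalized discriminators compare two measures only after a common background has been added to both. The first lemma removes that background.

**Lemma 1.** *For probability measures $\alpha,\beta,\gamma$, any $K>0$ and any integer $M\ge1$,*

$$W_q(\beta,\gamma)\le M^{1-1/q}\,W_q(\beta+K\alpha,\gamma+K\alpha)+(K/M)^{1/q}\big(W_q(\alpha,\beta)+W_q(\alpha,\gamma)\big).$$

Put $r_j=2^{-j}$ and $\kappa_j=\lfloor Ar_j^{-d_*}\rfloor$. Call $S$ **$J$-regular** if $|S|\le4\kappa_J$ and, for each $0\le j\le J$, it contains a $20r_j$-net of at most $4\kappa_j$ points.

**Lemma 2.** *Let $S$ be $J$-regular, with $J\ge1$ and $M\ge12\cdot2^qJ$. There are finite symmetric sets $\mathcal G_1,\dots,\mathcal G_J$, with $\log|\mathcal G_j|\lesssim J\kappa_j$ and $\|g\|_\infty\lesssim r_j^q$ on $\mathcal G_j$, whose discrepancies satisfy*

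$$W_q^q(\beta,\gamma)\lesssim M^{q-1}\Big(r_J^q+\sum_{j=1}^JD_j^{(6)}(\beta-\gamma)\Big)+\frac JM\,W_q^q(\gamma,\bar\gamma)\qquad\text{for all }\beta,\gamma\in\mathcal P(S).$$

The factor $J/M$ can be made small. This lets us halve the error of the reference measure in each round of training.

### 4.1 AN ESTIMATOR USING LOCALIZED DISCRIMINATORS

Suppose each label $x$ has a finite set $S(x)$ carrying $\mu_x$, a penalty of the form (2), and a finite symmetric set of discriminators bounded by $u$. Let $\mathcal C$ be a finite set of candidate conditional laws on the sets $S(x)$. For $a,b\in\mathcal C$, let $g_{ab}(x,\cdot)$ attain $D^{(2)}(a_x-b_x)$. Given $n$ samples, define

$$\mathrm{score}(a)=\max_{g\in\{\pm g_{bb'}:\,b,b'\in\mathcal C\}}\ \frac1n\sum_{i=1}^n\Big[\langle g(X_i,\cdot),a_{X_i}\rangle-g(X_i,Y_i)-\mathrm{pen}(g(X_i,\cdot))\Big]. \tag{4}$$

This is a penalized cGAN loss without any smoothing of the labels.

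**Lemma 3.** *A minimizer $\hat a\in\mathcal C$ of the score satisfies*

$$\mathbb E\int D^{(3)}(\hat a_x-\mu_x)\,dP\le3\min_{b\in\mathcal C}\int D^{(1)}(b_x-\mu_x)\,dP+Cu\sqrt{\log(2|\mathcal C|)/n}.$$

Now let $\mathcal F$ be finite and let $H\ge1+\log|\mathcal F|$. Set

$$L=\lceil\log_2(2+N/H)\rceil,\quad n=\Big\lfloor\frac N{L+1}\Big\rfloor,\quad\delta=\Big(\frac{AHL}n\Big)^{1/d_*},\quad m_j=\Big\lceil\sqrt{\kappa_jLn/H}\,\Big\rceil. \tag{5}$$

If $n=0$ or $\delta>1/2$, Theorem 1 below holds for any estimator, so we exclude these cases. Choose $J\ge1$ with $\delta\le r_J<2\delta$, and split the data into blocks $0,\dots,L$ of size $n$. Block 0 is used to locate the supports.

**Lemma 4.** *From block 0 one can construct nonempty $J$-regular sets $S(x)\subset\{f(x):f\in\mathcal F\}$ with the following property. If $\mu$ is $(A,d)$-dimensional, then for every $\nu\in\mathcal M(\mathcal F)$,*

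$$\mathbb E\iint\rho(y,S(x))^q\,d\mu_x(y)\,dP(x)\lesssim L\big(\mathbb W(\mu,\nu)^q+\delta^q\big).$$

Let $\Pi_x$ be a nearest-point projection onto $S(x)$, and let $M$ be a sufficiently large constant multiple of $J$. The estimator is the following.

> **Algorithm 1** Estimation from a finite class $\mathcal F$
>
> 1. Construct $S(x)$ from block 0, and take any $\mu^0_x\in\mathcal P(S(x))$.
> 2. For $t=1,\dots,L$:
>    - At each $x$, form the penalty and the sets $\mathcal G_j$ of Lemma 2 with $\bar\gamma=\mu^{t-1}_x$.
>    - For each $1\le j\le J$, use $\mathcal G_j$ and the pairs $(X_i,\Pi_{X_i}Y_i)$ of block $t$ to minimize (4) over the candidates $x\mapsto m_j^{-1}\sum_{i\le m_j}\boldsymbol\delta_{\Pi_xf_i(x)}$ with $f_1,\dots,f_{m_j}\in\mathcal F$. Call the minimizer $a^j$.
>    - Let $\mu^t_x$ minimize $\sum_jD_j^{(3)}(a^j_x-\beta)$ over $\beta\in\mathcal P(S(x))$.
> 3. Output $\hat\mu=\mu^L$.

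Here $\boldsymbol\delta_y$ is a point mass. Every choice optimizes, over a compact finite-dimensional set, a continuous function that is measurable in $x$. The choices can therefore be made measurably.

## 5 ANALYSIS ON GENERALIZATION ERROR

The first result says that Algorithm 1 competes with the best generator built from $\mathcal F$.

**Theorem 1 (Oracle Inequality).** *Let $\mathcal F$ be finite and $H\ge1+\log|\mathcal F|$. For every $P$ and every $(A,d)$-dimensional $\mu$,*

$$\big(\mathbb E\,\mathbb W(\hat\mu,\mu)^q\big)^{1/q}\lesssim\log^3\Big(2+\frac NH\Big)\Big[\min_{\nu\in\mathcal M(\mathcal F)}\mathbb W(\nu,\mu)+\Big(\frac{AH}N\Big)^{1/d_*}\Big].$$

For an infinite class, consider the $\varepsilon$-covering number of $\{(f(x_i))_{i\le N}:f\in\mathcal F\}\subset\mathcal Y^N$ in the maximum metric. Let $H_N(\varepsilon)$ be one plus the supremum of its logarithm over $x_1,\dots,x_N$.

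**Corollary 1.** *For any $\mathcal F$, $\varepsilon>0$ and finite $H\ge H_N(\varepsilon)$, there is an estimator such that, for every $P$ and every $(A,d)$-dimensional $\mu$,*

$$\big(\mathbb E\,\mathbb W(\hat\mu,\mu)^q\big)^{1/q}\lesssim\log^3\Big(2+\frac NH\Big)\Big[\inf_{\nu\in\mathcal M(\mathcal F)}\mathbb W(\nu,\mu)+\varepsilon+\Big(\frac{AH}N\Big)^{1/d_*}\Big].$$

We next show that this bound is sharp class by class. Let $d$ be an integer and $\mathcal F$ any class of maps $\mathcal X\to[0,1]^d$. Put

$$\mathcal F^+=\{b+f:\ b\in[0,1]^d,\ f\in\mathcal F\}.$$

The output space is $[0,2]^d$ with the maximum norm; its diameter 2 affects only constants. The minimax generalization error is

$$R_N(\mathcal F)=\inf_{\hat\mu}\ \sup_{P,\ \mu\in\mathcal M(\mathcal F^+)}\mathbb E\int W_q(\hat\mu_x,\mu_x)\,dP.$$

Labels $x_1,\dots,x_v$ are **$\varepsilon$-shattered** if there are a coordinate $k$ and numbers $w_i$ such that every $\sigma\in\{\pm1\}^v$ has some $f\in\mathcal F$ with $\sigma_i(f(x_i)_k-w_i)\ge\varepsilon$ for all $i$. Let $V(\varepsilon)\in[1,\infty]$ be the supremum of such $v$, taken to be 1 if no label is shattered.

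**Theorem 2 (Lower Bound for Every Class).** *There is $c>0$ such that, if $\varepsilon\le1/8$ and $N\log^2(1/\varepsilon)\le c\,\varepsilon^{-d}V(\varepsilon)$, then $R_N(\mathcal F)\ge c\,\varepsilon$. This holds even when $P$ is known.*

For $s\ge1$ define $\varepsilon_N(s)=\inf\{\varepsilon>0:\varepsilon^{-s}V(\varepsilon)\le N\}$. It lies in $[N^{-1/s},1]$.

**Theorem 3 (Product Law).** *For every class $\mathcal F$ and every $N$,*

$$\frac{\varepsilon_N(d)}{\log^2(2/\varepsilon_N(d))}\ \lesssim\ R_N(\mathcal F)\ \lesssim\ \varepsilon_N(d_*)\log^4\frac2{\varepsilon_N(d_*)}.$$

*If $d\ge4q$, the two sides agree up to the logarithms, which is (1). In every dimension, $R_N(\mathcal F)\to0$ if and only if $V(\varepsilon)<\infty$ for all $\varepsilon>0$.*

**Theorem 4 (The Threshold Is Exact).** *For every $d\ge1$ and every integer $k\ge2$ there is a class with $V(\varepsilon)\le k$ for all $\varepsilon$ and*

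$$R_N(\mathcal F)\ge c_{k,q}\,N^{-1/(4q-2q/k)}\qquad\text{for all }N.$$

*Hence, if $d<4q$ and $k$ is large, $R_N(\mathcal F)$ exceeds $\varepsilon_N(d)$ by a positive power of $N$.*

Three remarks complete the picture:

- For large $k$, the rate in Theorem 4 is also slower than the unconditional rate $N^{-1/\max\{d,2q\}}$ whenever $d<4q$. Its proof uses two-point supports and polynomially many trajectories. Together with Theorem 2, this shows that the exponent $1/d_*$ in Theorem 1 is optimal for every integer $d$.
- If $P$ is known, as assumed by Anonymous (n.d.), we may replace $\hat\mu$ by a nearly closest element of $\mathcal M(\mathcal F)$. By the triangle inequality the bounds persist, and the output is then a generator in the model.
- The dimension of the space containing the supports enters Theorem 1 and Corollary 1 only through $H$. We assume low-dimensional supports, whereas Anonymous (n.d.) assumes Barron densities. Neither assumption implies the other.

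## 6 EXAMPLES

Rates in the first three examples omit logarithmic factors.

**Neural generators.** Let $G(z,\cdot)$ be a ReLU network with $w$ weights and $\ell$ layers, clipped to $[0,1]^{d_y}$ with the maximum norm. The weights may be arbitrary functions of $z$. Each coordinate has pseudodimension $O(w\ell\log w)$ (Bartlett et al., 2019). For an $(A,d)$-dimensional law in this model, Corollary 1 gives the rate $(Ad_yw\ell/N)^{1/d_*}$. Neither $d_x$ nor $d_y$ appears in the exponent.

**Nonparametric trajectories.** Let $d\ge4q$. For coordinates $(1+\langle w,x\rangle)/2$, with $w$ and $x$ in the unit ball of an infinite-dimensional Hilbert space, $V(\varepsilon)\asymp\varepsilon^{-2}$. The minimax rate is therefore $N^{-1/(d+2)}$. For $s$-Hölder coordinates on $[0,1]^{d_x}$, $V(\varepsilon)\asymp\varepsilon^{-d_x/s}$, and the minimax rate is $N^{-1/(d+d_x/s)}$ for every $s>0$.

**Random coefficients.** Let $Y=\langle B,X\rangle$, with $B$ bounded and independent of $X$, and let $X$ have a density bounded below on the unit sphere of $\mathbb R^{d_x}$. Corollary 1 with $q=2$ and $d=1$ gives the rate $(d_x/N)^{1/8}$. Projecting onto the model under the uniform label law transfers this rate to the law of $B$ in sliced $W_2$. For $d_x\ge6$, Lim et al. (2025) prove $N^{-1/(2d_x-1)}$ for an estimator designed for efficient computation.

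Finally we compare with vicinal estimation. For any auxiliary distribution, the vicinal estimate of the data has the form

$$\hat\mu_x=\sum_iw_i(x,X_1,\dots,X_N)\,\boldsymbol\delta_{Y_i},\qquad\sum_iw_i=1. \tag{6}$$

We allow negative weights, with $W_1$ defined by duality, so local polynomial weights are included.

**Proposition 1.** *Let $1\le d_x\le d$, let $P$ be uniform on $[0,1]^{d_x}$, and let $\mathcal F=\{x\mapsto0,\ x\mapsto(x,0)\}$. Every estimator (6) has $W_1$ generalization error at least $cN^{-1/(d+d_x)}$ on some $\mu\in\mathcal M(\mathcal F^+)$.*

For $d\ge4$ the optimal rate on this class is $N^{-1/d}$, up to logarithms. The proposition concerns the vicinal estimate itself, and not a generator subsequently fitted to it.

## 7 CONCLUSIONS AND FUTURE WORKS

From dimension $4q$ on, conditioning multiplies the sample complexity of distribution learning by the fat-shattering dimension of the trajectories. Below that dimension it can cost an additional power of $1/\varepsilon$.

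Two questions remain open. For $d<4q$ we do not know which parameter of $\mathcal F$ determines the exact rate. Also, Algorithm 1 searches over exponentially many candidates, and we do not know whether its guarantee can be attained in time polynomial in $N$ and $|\mathcal F|$.

## REFERENCES

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 44, 1997.

Anonymous. Improved generalization of cGAN using vicinal estimation. Manuscript under double-blind review, n.d.

P. Bartlett, P. Long, and R. Williamson. Fat-shattering and the learnability of real-valued functions. *J. Comput. Syst. Sci.*, 52, 1996.

P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019.

C. Bénézet, Z. Cheng, and S. Jaimungal. Learning conditional distributions on continuous spaces. arXiv:2406.09375, 2024.

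B. Bilodeau, D. Foster, and D. Roy. Minimax rates for conditional density estimation via empirical entropy. *Ann. Statist.*, 51, 2023.

J. Chai, J. Fan, and Y. Gu. Neural generative distributional regression. arXiv:2605.02062, 2026.

X. Ding, Y. Wang, Z. Xu, W. Welch, and Z. J. Wang. Continuous conditional generative adversarial networks: Novel empirical losses and label input mechanisms. *IEEE TPAMI*, 45, 2023.

R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1, 1967.

K. Lim, T. Ye, and F. Han. A sliced Wasserstein and diffusion approach to random coefficient models. arXiv:2502.04654, 2025.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

M. Mirza and S. Osindero. Conditional generative adversarial nets. arXiv:1411.1784, 2014.

S. Park, K.-S. Moon, and H. Kim. Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490, 2026.

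G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

H. Rådström. An embedding theorem for spaces of convex sets. *Proc. AMS*, 3, 1952.

M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. Math.*, 164, 2006.

R. Tang and Y. Yang. Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504, 2025.

A. Tsybakov. Optimal rates of aggregation. In *COLT*, 2003.

J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25, 2019.

A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In *NeurIPS*, 2017.

Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13, 1985.

## A PROOF OF THE THEOREMS

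### A.1 Proof of Lemma 1

Put $t=K/M$ and $\theta_i=(1-i/M)\beta+(i/M)\gamma+t\alpha$ for $0\le i\le M$. Removing the common part $(1-(i+1)/M)\beta+(i/M)\gamma$ from $\theta_i$ and $\theta_{i+1}$ leaves $(\beta+K\alpha)/M$ and $(\gamma+K\alpha)/M$. Hence

$$W_q(\theta_i,\theta_{i+1})\le M^{-1/q}W_q(\beta+K\alpha,\gamma+K\alpha).$$

Likewise $W_q((1+t)\beta,\theta_0)\le t^{1/q}W_q(\alpha,\beta)$ and $W_q(\theta_M,(1+t)\gamma)\le t^{1/q}W_q(\alpha,\gamma)$. The sum of these $M+2$ distances is at least $(1+t)^{1/q}W_q(\beta,\gamma)\ge W_q(\beta,\gamma)$. ∎

### A.2 Proof of Lemma 2

*A tree norm.* Take the nets from the definition of regularity, using one point at level 0 and all of $S$ at level $J$. Attach each point of level $j+1$ to a nearest point of level $j$. Every point of $S$ is within $40r_j$ of its level-$j$ ancestor. Grouping by ancestors gives nested partitions $\mathcal Q_j$, each with at most $4\kappa_j$ cells of diameter at most $80r_j$. Here $\mathcal Q_0=\{S\}$ and $\mathcal Q_J$ consists of singletons. Define

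$$\|\sigma\|=\sum_{j=1}^Jr_j^q\sum_{Q\in\mathcal Q_j}|\sigma(Q)|.$$

Given measures $\alpha,\beta$ of equal mass, match as much mass as possible inside the cells of $\mathcal Q_J$, then of $\mathcal Q_{J-1}$, and so on. After level $j$ the unmatched mass is $\frac12\sum_{Q\in\mathcal Q_j}|(\alpha-\beta)(Q)|$. Mass matched at the next level moves at most $160r_j$. Thus

$$W_q^q(\alpha,\beta)\lesssim\|\alpha-\beta\|. \tag{7}$$

We have $\|\sigma\|=\max_{g\in\mathcal T}\langle g,\sigma\rangle$, where $\mathcal T$ consists of the sums $\sum_{j=1}^Jr_j^qs_j$ with $s_j:S\to[-1,1]$ constant on the cells of $\mathcal Q_j$. The set $\mathcal T$ is compact and convex, and its elements are bounded by 1.

*Chaining.* Truncate such a sum at level $j$ and round it toward zero to a multiple of $r_j^q$. This shows that $\mathcal T$ is covered by at most $(3r_j^{-q})^{4\kappa_j}$ closed sup-norm balls of radius $2r_j^q$. In each ball that meets $\mathcal T$, choose an element of $\mathcal T$ *of least penalty*. For $g\in\mathcal T$, let $g^j$ be the chosen element of a ball containing $g$, and let $g^0=0$. Then

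$$\|g-g^j\|_\infty\le4r_j^q,\qquad\mathrm{pen}(g^j)\le\mathrm{pen}(g).$$

Let $\mathcal G_j$ consist of 0 and all functions $\pm(g^j-g^{j-1})/2$. It has the stated size and sup norm. Since pen is even and convex, $\mathrm{pen}((g^j-g^{j-1})/2)\le\mathrm{pen}(g)$. With $K=12J$, telescoping gives

$$\max_{g\in\mathcal T}\{\langle g,\beta-\gamma\rangle-K\,\mathrm{pen}(g)\}\le8r_J^q+2\sum_jD_j^{(6)}(\beta-\gamma)=:\Delta. \tag{8}$$

*Duality.* Substitute (2) into (8). The resulting objective is continuous, affine in $g$ and convex in $(\alpha,\alpha')$, and both domains are compact and convex. By the minimax theorem there are $\alpha,\alpha'\in\mathcal P(S)$ with

$$\|(\beta+K\alpha')-(\gamma+K\alpha)\|+KW_q^q(\alpha,\alpha')+KM^{-q}W_q^q(\alpha,\bar\gamma)\le\Delta.$$

By (7) and the triangle inequality through $\beta+K\alpha'$, we get $W_q^q(\beta+K\alpha,\gamma+K\alpha)\lesssim\Delta$. We also have $(K/M)W_q^q(\alpha,\bar\gamma)\le M^{q-1}\Delta$. Now apply Lemma 1 together with

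$$W_q(\alpha,\beta)+W_q(\alpha,\gamma)\le W_q(\beta,\gamma)+2W_q(\alpha,\bar\gamma)+2W_q(\gamma,\bar\gamma).$$

Since $(K/M)^{1/q}\le1/2$, the term $W_q(\beta,\gamma)$ can be absorbed on the left. Taking $q$-th powers gives $W_q^q(\beta,\gamma)\lesssim M^{q-1}\Delta+(K/M)W_q^q(\gamma,\bar\gamma)$. ∎

### A.3 Proof of Lemma 3

Let $F(g,a)$ be the expectation of the average in (4). Let $\zeta$ be the largest absolute difference between that average and $F(g,a)$, over the at most $2|\mathcal C|^3$ pairs $(g,a)$. The summands are bounded by $4u$, so Hoeffding's inequality gives $\mathbb E\zeta\lesssim u\sqrt{\log(2|\mathcal C|)/n}$.

For $b\in\mathcal C$ and $g=g_{\hat ab}$,

$$\int D^{(2)}(\hat a_x-b_x)\,dP=F(g,\hat a)+F(-g,b)\le2\,\mathrm{score}(b)+2\zeta\le2\int D^{(1)}(b_x-\mu_x)\,dP+4\zeta.$$

Add $\int D^{(1)}(b_x-\mu_x)\,dP$ to both sides and use (3). ∎

### A.4 Proof of Lemma 4

By (5), $\kappa_jLH/n\le(\delta/r_j)^{d_*}\le1$ for $j\le J$. It follows that $\kappa_j\le m_j\le\lceil n/H\rceil$, that $\log m_j\le L$, and that

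$$\sqrt{\frac{\kappa_jL}{m_j}}+\sqrt{\frac{m_jH}n}\lesssim\Big(\frac{\kappa_jLH}n\Big)^{1/4}\le\Big(\frac\delta{r_j}\Big)^{d_*/4}\le\Big(\frac\delta{r_j}\Big)^q. \tag{9}$$

The last step is where $d_*\ge4q$ is needed. Since $\delta^{d_*}\ge H/N\ge2^{-L}$, we also have $J\le L$ and $2^{-L}\le\delta^q$.

*One scale.* Fix $0\le j\le J$ and drop the subscript $j$. For $\mathbf f\in\mathcal F^m$ and $I\in\{1,\dots,m\}^\kappa$, put $S_I(x)=\{f_i(x):i\in I\}$. Let $\hat p_I$ be the fraction of $f_1(x),\dots,f_m(x)$ at distance more than $4r$ from $S_I(x)$. Let $S_{\mathbf f}(x)$ be the first $S_I(x)$ that minimizes $\hat p_I$.

Write $\nu_x=\sum_f\pi(f)\boldsymbol\delta_{f(x)}$, draw $f_1,\dots,f_m$ independently from $\pi$, and fix $x$. The points with indices outside $I$ are independent of $S_I(x)$. Hoeffding's lemma and the maximal inequality over the $m^\kappa$ choices of $I$ give

$$\mathbb E\max_I\big[\nu_x\{\rho(\cdot,S_I(x))>4r\}-\hat p_I\big]\le\frac\kappa m+\sqrt{\frac{\kappa\log m}{2m}}\lesssim(\delta/r)^q.$$

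The sampled points within distance $r$ of $\operatorname{supp}\mu_x$ lie in $\kappa$ balls of radius $2r$. One sampled point from each occupied ball covers all of them within $4r$. Therefore

$$\mathbb E\min_I\hat p_I\le\nu_x\{\rho(\cdot,\operatorname{supp}\mu_x)>r\}\le r^{-q}W_q^q(\mu_x,\nu_x).$$

For any set $S$, an optimal coupling also gives

$$\mu_x\{\rho(\cdot,S)>5r\}\le\nu_x\{\rho(\cdot,S)>4r\}+r^{-q}W_q^q(\mu_x,\nu_x).$$

Integrating over $x$, we find a fixed $\mathbf f$ with

$$\Pr\{\rho(Y,S_{\mathbf f}(X))>5r\}\lesssim r^{-q}\big(\mathbb W(\mu,\nu)^q+\delta^q\big). \tag{10}$$

Let $S_j=S_{\hat{\mathbf f}}$, where $\hat{\mathbf f}$ minimizes the frequency of this event on block 0. There are at most $e^{mH}$ tuples, so the expected excess probability is $O(\sqrt{mH/n})$. By (9), $S_j$ satisfies (10) in expectation.

*All scales.* Define

$$S(x)=\bigcup_{j=0}^J\{s\in S_j(x):\ \rho(s,S_i(x))\le10r_i\text{ for all }i<j\}.$$

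Every point of $S(x)$ is within $10r_j$ of $\bigcup_{i\le j}S_i(x)$. This union has at most $2Ar_j^{-d_*}\le4\kappa_j$ points, so $S(x)$ is $J$-regular.

Given $y$, let $j\le J$ be the largest index such that $\rho(y,S_i(x))\le5r_i$ for all $i\le j$. It exists because the diameter is at most 1. A point of $S_j(x)$ nearest to $y$ then belongs to $S(x)$. Hence

$$\rho(y,S(x))^q\le(5r_J)^q+\sum_{i=1}^J(10r_i)^q\,\mathbf 1\{\rho(y,S_i(x))>5r_i\}.$$

Take expectations and apply (10). ∎

### A.5 Proof of Theorem 1

Let $\nu$ attain the minimum, with mixing weights $\pi$, and condition on block 0. Put $\tau=\iint\rho(y,S(x))^q\,d\mu_x\,dP$. Let $\mu'_x,\nu'_x$ be the images of $\mu_x,\nu_x$ under $\Pi_x$. Then $\mathbb W(\mu,\mu')\le\tau^{1/q}$. Since the distance to a set is 1-Lipschitz, $\mathbb W(\nu,\nu')\le\tau^{1/q}+\mathbb W(\mu,\nu)$. Thus

$$\omega:=\mathbb W(\mu',\nu')^q\lesssim\tau+\mathbb W(\mu,\nu)^q.$$

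Let $e_t=\mathbb W(\mu^t,\mu')^q$. Condition also on the blocks before $t$, which fixes all discriminators of round $t$.

Draw a level-$j$ candidate $b$ by sampling its $m_j$ trajectories independently from $\pi$. At each $x$, $b_x$ is an empirical measure of $\nu'_x$. By the bounds on $\mathcal G_j$ and (9),

$$\mathbb E\max_{g\in\mathcal G_j}\langle g,b_x-\nu'_x\rangle\lesssim r_j^q\sqrt{\kappa_jL/m_j}\lesssim\delta^q.$$

Taking $(\alpha,\alpha')=(\nu'_x,\mu'_x)$ in (2) and using the triangle inequality gives

$$D_j^{(1)}(\nu'_x-\mu'_x)\lesssim W_q^q(\nu'_x,\mu'_x)+M^{-q}W_q^q(\mu'_x,\mu_x^{t-1}).$$

So some candidate has $\int D_j^{(1)}(b_x-\mu'_x)\,dP\lesssim\omega+\delta^q+M^{-q}e_{t-1}$. The stochastic term in Lemma 3 is $O(r_j^q\sqrt{m_jH/n})$, which is $O(\delta^q)$ by (9). Therefore

$$\mathbb E\int D_j^{(3)}(a^j_x-\mu'_x)\,dP\lesssim\omega+\delta^q+M^{-q}e_{t-1}.$$

By (3) and the definition of $\mu^t_x$,

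$$\sum_jD_j^{(6)}(\mu^t_x-\mu'_x)\le2\sum_jD_j^{(3)}(a^j_x-\mu'_x).$$

Apply Lemma 2 with $\beta=\mu^t_x$ and $\gamma=\mu'_x$, and integrate. For a constant $C_1$ that does not depend on $M$,

$$\mathbb E\,e_t\le C_1M^{q-1}J(\omega+\delta^q)+C_1\frac JM\,e_{t-1}.$$

Choose $M=J\lceil\max\{2C_1,12\cdot2^q\}\rceil$, so that the last coefficient is at most $1/2$. Iterating from $e_0\le1$ gives

$$\mathbb E\,e_L\lesssim2^{-L}+L^q(\omega+\delta^q)\lesssim L^q(\omega+\delta^q).$$

Finally, average over block 0 and use Lemma 4:

$$\mathbb E\,\mathbb W(\hat\mu,\mu)^q\lesssim L^{q+1}\big(\mathbb W(\mu,\nu)^q+\delta^q\big).$$

The theorem follows because $\delta\lesssim L^{2/d_*}(AH/N)^{1/d_*}$ and $1+1/q+2/d_*\le3$. ∎

### A.6 Proof of Corollary 1

We may assume $N\ge2H$. Let $P_n$ be the empirical law of the first $n=\lfloor N/2\rfloor$ labels. Choose $\mathcal F'\subset\mathcal F$ that is a $2\varepsilon$-cover on these labels, with $1+\log|\mathcal F'|\le H$. Put

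$$\Gamma=\sup_{f,f'\in\mathcal F}\big[P\{\rho(f,f')>6\varepsilon\}-P_n\{\rho(f,f')>2\varepsilon\}\big].$$

To bound $\mathbb E\Gamma$, replace $P$ by the empirical law of an independent sample of size $n$, and swap corresponding points of the two samples at random. Condition on the $2n$ points and take an $\varepsilon$-cover $f\mapsto\tilde f$ on them. On these points,

$$\mathbf 1\{\rho(f,f')>6\varepsilon\}\le\mathbf 1\{\rho(\tilde f,\tilde f')>4\varepsilon\}\le\mathbf 1\{\rho(f,f')>2\varepsilon\}.$$

There are at most $e^{2H}$ middle indicators. Hoeffding's inequality for the swaps gives $\mathbb E\Gamma\lesssim\sqrt{H/n}$.

Given $\nu\in\mathcal M(\mathcal F)$, replace each trajectory by its representative in $\mathcal F'$. This gives $\nu'\in\mathcal M(\mathcal F')$ with $\mathbb W(\nu,\nu')^q\le(6\varepsilon)^q+\Gamma$. Apply Theorem 1 to $\mathcal F'$ and the remaining data, and note that $(H/N)^{1/(2q)}\le(AH/N)^{1/d_*}$. ∎

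### A.7 Proof of Theorem 2

It suffices to treat $q=1$. Take $v=V(\varepsilon)$, or an arbitrarily large $v$ if $V(\varepsilon)=\infty$. Take shattered labels $x_1,\dots,x_v$ and corresponding maps $f_\sigma$. If no label is shattered, use $v=1$ and the maps $f$ and $f+2\varepsilon e_1$ for some $f\in\mathcal F$, where $e_1$ is the first basis vector.

Let $\eta=c_1\varepsilon$, with $c_1\le1$ chosen below. Round $f_\sigma(x_i)$ down to a point $Z_i(\sigma)\in\eta\mathbb Z^d$. It takes at most $B=(3/\eta)^d$ values, and

$$\sigma_i\ne\sigma'_i\ \Longrightarrow\ \|Z_i(\sigma)-Z_i(\sigma')\|_\infty\ge\varepsilon. \tag{11}$$

*Choosing the labels.* Let $\sigma$ be uniform. Suppose $l-1\le v/(2\log_2B)$ labels have been chosen and renumbered $1,\dots,l-1$. The entropy of $\sigma$ given $Z_{<l}$ is at least $v/2$ bits, so some $\sigma_i$ has conditional entropy at least $1/2$ bit. By (11) this index is new, and we renumber it $l$. The process yields $v'\ge v/(2\log_2B)$ labels.

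Binary entropy satisfies $h_2(u)\le2\sqrt{u(1-u)}$. By Jensen's inequality, two copies of $\sigma_l$ that are conditionally independent given $Z_{<l}$ therefore differ with probability at least $1/8$. Let $P$ be uniform on $x_1,\dots,x_{v'}$.

*The prior.* Let $\Lambda=(\varepsilon/2)\mathbb Z^d$, and let $t_1,\dots,t_T$ list $\Lambda\cap[0,1/2]^d$, so that $T\ge\varepsilon^{-d}$. Draw $\sigma^1,\dots,\sigma^T$ independently and uniformly. The generator picks $j\in\{1,\dots,T\}$ and $U\in[0,1]^d$ uniformly, and outputs

$$t_j+\eta U+f_{\sigma^j}(x).$$

Its trajectories lie in $\mathcal F^+$.

The differential entropy of an output is at most $d\log2$. Given the label, $j$ and the signs, it equals $d\log\eta$. So the data carry at most $Nd\log(2/\eta)$ nats about the signs. Put $\mathbf Z_l=(Z_l(\sigma^j))_{j\le T}$ and $I_l=I(\mathbf Z_l;\text{data}\mid\mathbf Z_{<l})$. The chain rule gives

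$$\sum_{l\le v'}I_l\le Nd\log(2/\eta). \tag{12}$$

*Fluctuation at one label.* For $a\in\Lambda$ let $\Phi_a(y)=\prod_{k\le d}(1-2|y_k-a_k|/\varepsilon)_+$. Then $\Phi(y)=(\Phi_a(y))_a$ is a probability vector with at most $2^d$ nonzero entries. The map $\Phi$ is $C/\varepsilon$-Lipschitz into $\ell^1$. If $\|y-y'\|_\infty\ge\varepsilon$, the vectors $\Phi(y)$ and $\Phi(y')$ have disjoint supports.

Fix $l$ and put $\Psi=\sum_j\Phi(t_j+Z_l(\sigma^j))$. Given $\mathbf Z_{<l}$, let $\Psi',\Psi''$ be independent copies of $\Psi$ that are also independent of the data. Conditionally, the $T$ summands of $\Psi'-\Psi''$ are independent and centered. By (11),

$$\mathbb E\|\Psi'-\Psi''\|_2^2\ge2^{1-d}T/8.$$

Unconditionally, $\Psi_a$ is a sum of independent $[0,1]$-valued variables, with mean $\mathbb E\sum_j\Phi_{a-t_j}(Z_l(\sigma))\le1$. Expanding the fourth power gives $\mathbb E\Psi_a^4\le15\,\mathbb E\Psi_a$. Since $\sum_a\Psi_a=T$, we get $\mathbb E\|\Psi'-\Psi''\|_4^4\lesssim T$. Hölder's inequality now yields

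$$\mathbb E\|\Psi'-\Psi''\|_1\ge2c_2T,$$

where $c_2>0$ depends only on $d$.

*Decoupling.* For any estimator put $\hat\Psi=T\int\Phi\,d\hat\mu_{x_l}$. The triangle inequality gives $\mathbb E\|\Psi'-\hat\Psi\|_1\ge c_2T$.

Given $\mathbf Z_{<l}$ and a fixed vector $\psi$, the quantity $\|\Psi-\psi\|_1$ is a function of $T$ independent variables, each of which changes it by at most 2. By McDiarmid's bound, its centered log moment generating function is at most $s^2T/2$. Apply the Donsker–Varadhan inequality conditionally on $\mathbf Z_{<l}$, average, and optimize over $s$. This gives

$$\mathbb E\|\Psi-\hat\Psi\|_1\ge\mathbb E\|\Psi'-\hat\Psi\|_1-\sqrt{2TI_l}\ge c_2T-\sqrt{2TI_l}.$$

The uniform measure on the points $t_j+Z_l(\sigma^j)$ is within $2\eta$ of $\mu_{x_l}$ in $W_1$. Hence

$$\|\Psi-\hat\Psi\|_1\le(C_2T/\varepsilon)\big(W_1(\hat\mu_{x_l},\mu_{x_l})+2\eta\big),$$

where $C_2$ depends only on $d$. Averaging over $l$ and using (12),

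$$\mathbb E\int W_1(\hat\mu_x,\mu_x)\,dP\ge\frac\varepsilon{C_2}\Big(c_2-\sqrt{\frac{2Nd\log(2/\eta)}{Tv'}}\Big)-2\eta.$$

Take $c_1=\min\{1,c_2/(8C_2)\}$. If $N\log^2(1/\varepsilon)\le c\,\varepsilon^{-d}v$ with $c$ small, the square root is at most $c_2/2$. The right side is then at least $c_2\varepsilon/(4C_2)$. ∎

### A.8 Proof of Theorem 3

*Upper bound.* We use the following consequence of Theorem 4.4 of Rudelson & Vershynin (2006), with absolute constants $c_0$ and $C$. Let $0<\varepsilon<1/2$ and $v\ge1$, and suppose a class of $[0,1]$-valued functions $c_0\varepsilon$-shatters at most $v$ points. Then on any $N$ points it has an $\varepsilon$-cover in the maximum norm of log-cardinality at most $Cv\log^2(2+N/(v\varepsilon))$.

Write $a=\varepsilon_N(d_*)$, $\ell=\log(2/a)$ and $\varepsilon=2a/c_0$. If $\varepsilon\ge1/2$, the claim is trivial. Otherwise apply the covering bound to each coordinate with $v=N(2a)^{d_*}\ge V(2a)$, and cover the translations by a grid. For $\mathcal F^+$ this gives

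$$H_N(2\varepsilon)\le H:=CNa^{d_*}\ell^2,\qquad\log(2+N/H)\lesssim\ell.$$

Every conditional law on the cube is $(C,d)$-dimensional. Corollary 1 gives $R_N\lesssim\ell^3(a+a\ell^{2/d_*})\lesssim a\ell^4$.

*Lower bound.* Now write $a=\varepsilon_N(d)$, $\ell=\log(2/a)$ and $\varepsilon=c_3a/\ell^2$, with $c_3$ small. Then $V(\varepsilon)\ge V(a/2)>N(a/2)^d$, so $\varepsilon^{-d}V(\varepsilon)\ge N\ell^2/(2c_3)$. Also $\log(1/\varepsilon)\lesssim\ell\log(1/c_3)$. Theorem 2 therefore applies once $c_3$ is small enough.

Finally, for each $s$, $\varepsilon_N(s)\to0$ exactly when $V$ is finite at every scale. ∎

### A.9 Proof of Theorem 4

Here constants may depend on $k$. Let $\mathcal X$ be the disjoint union of the spaces $\mathbb F_p^k$ over all primes $p$. Let $\mathcal F$ consist of the constants $0$ and $e_1$, and the maps $\mathbf 1_he_1$, where $h$ is a hyperplane through the origin of one of these spaces.

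Suppose a set of at least three labels is shattered. For each of its points, some hyperplane contains all the other points and omits that one. So the points lie in a single space and are linearly independent. This proves $V(\varepsilon)\le k$.

By Bertrand's postulate, choose $p$ with $C_0N\le p^{2k-1}\lesssim N$, where $C_0$ is a large constant. Let $P$ be uniform on $\mathbb F_p^k$, which has $B\in[p^{k-1},2p^{k-1}]$ hyperplanes through the origin. For independent uniform signs $\sigma_h$, give weight $1/4$ to $e_1$, weight $(1+\sigma_h)/(4B)$ to $\mathbf 1_he_1$, and the remaining weight to $0$. The output is $e_1$ with probability

$$u_\sigma(x)=\frac14+\frac1{4B}\sum_h(1+\sigma_h)\mathbf 1_h(x)\in\Big[\frac14,\frac34\Big],$$

and it is $0$ otherwise.

Flipping one sign changes the law of the data by Kullback–Leibler divergence $O(N/(pB^2))$. For large $C_0$, the total variation distance is thus at most $1/2$. Let $\sigma'$ be a fresh draw from the posterior. It is uniform, and $\Pr\{\sigma'_h\ne\sigma_h\}\ge1/4$, because $\sigma'_h$ is a randomized test of $\sigma_h$.

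Put $D=u_\sigma(X)-u_{\sigma'}(X)$ for an independent $X\sim P$. The variables $\mathbf 1_h(X)$ are pairwise independent with mean $1/p$. Bounding the second moment by the variance in $X$ gives $\mathbb ED^2\gtrsim1/(pB)$.

A nonzero point lies on at most $B/p$ hyperplanes, and the origin has probability $p^{-k}\le p^{-2}$. A sum of $m$ independent signs has fourth moment at most $3m^2$. Applying this to $\sigma$ and $\sigma'$ separately gives $\mathbb ED^4\lesssim(pB)^{-2}$. By the Paley–Zygmund inequality, $|D|\gtrsim(pB)^{-1/2}$ with probability bounded below.

The two conditional laws at $X$ are at $W_q$ distance $|D|^{1/q}$. Any estimator has the same expected error against $\sigma$ and against $\sigma'$. By the triangle inequality, its Bayes risk is at least

$$\tfrac12\,\mathbb E|D|^{1/q}\gtrsim p^{-k/(2q)}\gtrsim N^{-1/(4q-2q/k)}.\qquad∎$$

### A.10 Proof of Proposition 1

Consider the two models $Y=(X,0)$ and $Y\sim\mathrm{Unif}[0,1]^d$ independent of $X$. Both belong to $\mathcal M(\mathcal F^+)$. Suppose both generalization errors are below $\varepsilon$. Put $r=8\varepsilon$ and $I=\{i:\|X_i-x\|_\infty<r\}$. By Markov's inequality, we can fix $x,X_1,\dots,X_N$ so that both conditional expected errors are at most $4\varepsilon$ and $|I|\le4N(2r)^{d_x}$.

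In the first model, the test function $(r-\|y-(x,0)\|_\infty)_+$ shows that $\sum_{i\in I}|w_i|\ge1/2$.

In the second model, replace $Y_i$ by an independent copy $Y'_i$ for each $i\in I$. By the triangle inequality, $\sum_{i\in I}w_i(\boldsymbol\delta_{Y_i}-\boldsymbol\delta_{Y'_i})$ has expected dual Lipschitz norm at most $8\varepsilon$. Let $t=(4|I|)^{-1/d}/4$. With probability at least $1/2$, a given $Y_i$ with $i\in I$ is at distance at least $2t$ from the other $2|I|-1$ points. Summing $\operatorname{sign}(w_i)(t-\|y-Y_i\|_\infty)_+$ over these isolated points gives a 1-Lipschitz test function. Hence

$$8\varepsilon\ge\frac t2\sum_{i\in I}|w_i|\ge\frac t4\gtrsim(N\varepsilon^{d_x})^{-1/d},$$

which rearranges to $\varepsilon\gtrsim N^{-1/(d+d_x)}$. ∎
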